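\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact span search and adaptability to strong convexity\\ outside an unknown subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex functions whose curvature lies between two unknown positive semidefinite matrices. The lower matrix has $r$ eigenvalues $\mu_1,\dots,\mu_r$ below a level $\mu$, and the upper one has $s$ eigenvalues above a level $L\ge\mu$.

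The first part concerns the parameter-free method that minimizes the function exactly over the span of all past gradients. If all $\mu_j>0$, it reaches relative accuracy $\eps\le1/2$ in
$O\big(s+\sqrt{L/\mu}\,(\ln\frac1\eps+\sum_j\ln\frac{\mu}{\mu_j})\big)$ iterations. Thus the classical outlier bound for conjugate gradients holds globally for non-quadratic functions. If the $\mu_j$ may vanish and the initial level set has diameter $D$, absolute accuracy $\eps$ takes $O\big(s+(r+1)\sqrt{L/\mu}\,\ln(2+\mu D^2/\eps)\big)$ iterations. Exact minimization over a block of variables can only improve these bounds.

The second part shows that, for $L\ge400\mu$ and sufficiently small $\eps$, no gradient-span method and no deterministic first-order method improves either bound by more than an absolute constant.

Finally, when the optimal value and the constants of the problem are known, we obtain a dimension-free accelerated linear rate with a first-order oracle alone. For a smooth convex function with bounded level sets it suffices that each Hessian has at most $r$ eigenvalues below $\mu$, with eigenvectors that may depend on the point.
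\end{abstract}

\section*{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}f(x),
\end{equation}
where $f$ is convex and differentiable and the set $\{f\le f(x^0)\}$ has finite diameter $D$. Let $x^*$ be a solution, $f^*=f(x^*)$ and $R=\|x^0-x^*\|_2$. Write $V(y,x)=f(y)-f(x)-\la\nabla f(x),y-x\ra$. Except in the last part, we assume that there are symmetric matrices $0\preceq M_0\preceq M_1$, unknown to the method, such that
\begin{equation}\label{eq:class}
\tfrac12\la M_0h,h\ra\le V(x+h,x)\le\tfrac12\la M_1h,h\ra\qquad\text{for all }x,h.
\end{equation}
Fix any two thresholds $0<\mu\le L$ and put $\kappa=L/\mu$. Let $s$ be the number of eigenvalues of $M_1$ above $L$. Let $\mu_1\le\dots\le\mu_r$ be the eigenvalues of $M_0$ below $\mu$, and put
\[
\Phi=\sum_{j=1}^r\ln\frac{\mu}{\mu_j}.
\]
The case $r=s=0$ is the usual smooth strongly convex class. If $\mu_1=0$, the function need not be strongly convex or satisfy the Polyak--{\L}ojasiewicz condition.

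In \cite{tupitsa} it is shown that the accelerated method with line searches \cite{nggd} and its alternating version \cite{guminov} converge linearly when the strong convexity constant is unknown, with a non-accelerated factor. To explain the experiments, that work conjectures that exact minimization lets a method detect strong convexity which is present only on subspaces. For quadratics, adaptivity of this kind is classical. In \cite{al} conjugate gradients are shown to need
\begin{equation}\label{eq:al}
O\Big(s+\sqrt\kappa\,\big(\ln\tfrac1\eps+\Phi\big)\Big)
\end{equation}
iterations for relative accuracy $\eps\le 1/2$, for all thresholds at once. For general convex functions, exact minimization over subspaces is studied in \cite{orth,sesop,drori,kuruzov}. The global guarantees there depend only on the extreme curvatures, and they cover the case $r=s=0$ of \eqref{eq:al}. In \cite{kuruzov} there is also a local result for a Lipschitz Hessian which equals a multiple of the identity plus a low-rank term at the solution. The hybrid method of \cite{karimi} is accelerated in general and reduces to conjugate gradients on quadratics. In \cite{liu} the decay of the large eigenvalues is exploited for quadratics and for functions with a Lipschitz Hessian. In \cite{gladin} the bound $\widetilde O(r\sqrt\kappa)$ is obtained when $r$ coordinates are specified in advance and $f$ is strongly convex in the others. To our knowledge, a global bound of the form \eqref{eq:al} was not known for the class \eqref{eq:class}.

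In the first part we prove that minimization over the span of all past gradients attains \eqref{eq:al} on this class (Theorem~\ref{th:main}). It keeps an accelerated linear rate when $M_0$ is singular (Theorem~\ref{th:singular}). Polynomials are not available here. Instead we show that each period of slow progress produces a displacement far from the span of all earlier ones, and we bound the volume that these displacements span. Determinants are used in a related way for quasi-Newton methods \cite{powell} and for greedy bases \cite{devore}.

Next we carry the bounds over to alternating minimization and prove matching lower bounds for large $\kappa$ and small $\eps$ (Theorem~\ref{th:lower}).

Theorems~\ref{th:main} and~\ref{th:singular} count iterations, each of which includes an exact minimization over a subspace. In the last part we count only values and gradients. For known $f^*$ we obtain a linear rate even if the flat directions change from point to point (Theorem~\ref{th:oracle} and Corollary~\ref{cor:hessian}).

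\section*{Adaptability of exact span search to the spectrum}

With the default choice in line 4, the following is the greedy first-order method considered in \cite{drori}. On quadratics it is the conjugate gradient method. If $f(x)=\varphi(Ax)$ with known $\varphi$, an iteration needs one product with $A$ and one with $A^T$ \cite{sesop}.

\begin{algorithm}[H]
\caption{Exact span search}\label{alg:span}
\begin{algorithmic}[1]
\REQUIRE $x^0$
\STATE Set $W_0=\{0\}$
\FOR{$k\ge0$}
\STATE Set $g_k=\nabla f(x^k)$ and stop if $g_k=0$
\STATE Choose a subspace $W_{k+1}\supseteq W_k+\spn\{g_k\}$ (by default, equal to it)
\STATE Choose $x^{k+1}\in\argmin\{f(x):x\in x^0+W_{k+1}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We have $g_k\perp W_k$, so the gradients are mutually orthogonal and the method stops at a solution $x^K$ with $K\le m$. Set $x^k=x^K$ for $k>K$, and $f_k=f(x^k)$. For $i\le k$ and any $y$, orthogonality and convexity give
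\begin{equation}\label{eq:basic}
V(x^i,x^k)=f_i-f_k,\qquad \la g_k,x^i-y\ra=\la g_k,x^k-y\ra\ge f_k-f(y).
\end{equation}
For $k<K$ put $\Delta_k=f_k-f_{k+1}>0$. As in \cite{tupitsa}, the number $\hat L_k=\|g_k\|_2^2/(2\Delta_k)$ is a local estimate of the Lipschitz constant. Call step $k$ \emph{good} if $\hat L_k\le2L$.

\begin{lem}\label{lem:good}
At most $4s$ steps are not good.
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projector onto the span of the eigenvectors of $M_1$ with eigenvalues above $L$. The function $V(\cdot,x^{k+1})$ is nonnegative. At $x^k$ it has value $\Delta_k$ and gradient $y_k=g_k-g_{k+1}$. The upper bound in \eqref{eq:class} with $h=-(I-P)y_k/L$ therefore gives
\[
\|(I-P)y_k\|_2^2\le2L\Delta_k .
\]
If step $k$ is not good, then $\|y_k\|_2^2\ge\|g_k\|_2^2>4L\Delta_k$, so $\|Py_k\|_2^2>\frac12\|y_k\|_2^2$. The vectors $y_k$ with $k$ of one parity are orthogonal. Hence the sum of $\|Py_k\|_2^2/\|y_k\|_2^2$ over them is at most $\tr P=s$, and each parity contains at most $2s$ such steps.
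\end{proof}

Put
\[
p=\lceil10\sqrt\kappa\,\rceil .
\]
Split the steps $0,\dots,K-1$ into consecutive \emph{stages}, ending a stage as soon as it contains $p$ good steps. Only the last stage can be incomplete. Stage $b=0,1,\dots$ consists of the steps $k_b\le k<k_{b+1}$, and its decrease is $E_b=f_{k_b}-f_{k_{b+1}}>0$. The stages are used only in the analysis.

\begin{lem}\label{lem:far}
If stage $b$ is complete and $f(y)\le f_{k_{b+1}}$, then
\[
\dist\big(x^{k_b}-y,\,W_{k_b}\big)^2\ge\frac{25\,\big(f_{k_{b+1}}-f(y)\big)^2}{\mu E_b}.
\]
\end{lem}

\begin{proof}
The gradients of the $p$ good steps of the stage are orthogonal to each other and to $W_{k_b}$. By Bessel's inequality and \eqref{eq:basic}, the squared distance is at least
\[
\sum_{k\text{ good}}\frac{\la g_k,x^{k_b}-y\ra^2}{\|g_k\|_2^2}
\ge\big(f_{k_{b+1}}-f(y)\big)^2\sum_{k\text{ good}}\frac1{4L\Delta_k}.
\]
By the Cauchy--Schwarz inequality the last sum is at least $p^2/(4LE_b)\ge25/(\mu E_b)$.
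\end{proof}

The next lemma is the main step. If stage $b$ is not the last one, put $w_b=x^{k_b}-x^{k_{b+2}}$. By \eqref{eq:class} and \eqref{eq:basic},
\begin{equation}\label{eq:energy}
\la M_0w_b,w_b\ra\le2(E_b+E_{b+1}).
\end{equation}

\begin{lem}\label{lem:det}
Let $M\succ0$ have eigenvalues $\lambda_1\le\lambda_2\le\dots$, and put $\Phi(M)=\sum_j\max\{0,\ln(\mu/\lambda_j)\}$. Let $a\le n$ be indices of stages. If $\la Mw_b,w_b\ra\le4(E_b+E_{b+1})$ for all $a\le b<n$, then
\[
E_n\le2^{a-n}e^{2\Phi(M)}E_a .
\]
\end{lem}

\begin{proof}
For $a\le b<n$ put $t_b=E_{b+1}/E_b$ and $v_b=w_b\sqrt{\mu/(4(E_b+E_{b+1}))}$. Then $\la Mv_b,v_b\ra\le\mu$. Lemma~\ref{lem:far} with $y=x^{k_{b+2}}$ gives
\[
\dist(v_b,W_{k_b})^2\ge\frac{25}{4}\cdot\frac{t_b^2}{1+t_b}\ge2t_b\qquad\text{whenever }t_b\ge\tfrac12 .
\]
Let $J$ be the set of even $b\in[a,n)$ with $t_b\ge\frac12$, and let $T$ be the matrix with columns $v_b$, $b\in J$. If $b'<b$ are in $J$, then $v_{b'}\in W_{k_{b'+2}}\subseteq W_{k_b}$. A Gram determinant is the product of the squared distances from each column to the span of the preceding ones. Therefore
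\[
\det(T^TT)\ge\prod_{b\in J}2t_b .
\]
Write $T=QS$, where $Q$ has orthonormal columns and $S$ is square. By Cauchy interlacing, $\det(Q^TMQ)\ge\lambda_1\cdots\lambda_{|J|}$. Together with Hadamard's inequality this gives
\[
\lambda_1\cdots\lambda_{|J|}\,\det(T^TT)\le\det(T^TMT)\le\mu^{|J|}.
\]
Hence $\prod_{b\in J}2t_b\le e^{\Phi(M)}$. The same holds for the odd indices with $t_b\ge\frac12$, and $2t_b<1$ for all remaining indices. So $2^{n-a}E_n/E_a=\prod_{a\le b<n}2t_b\le e^{2\Phi(M)}$.
\end{proof}

\begin{teo}\label{th:main}
Let \eqref{eq:class} hold with $M_0\succ0$. For all thresholds $0<\mu\le L$ and all $k\ge0$, Algorithm~\ref{alg:span} satisfies
\[
f(x^k)-f^*\le4\,\Big(\prod_{j=1}^r\frac{\mu}{\mu_j}\Big)^{2}\,2^{-(k-4s)/p}\,\big(f(x^0)-f^*\big).
\]
In particular, it reaches relative accuracy $\eps\le1/2$ within \eqref{eq:al} iterations.
\end{teo}

\begin{proof}
We may assume $4s\le k<K$. Put $n=\lfloor(k-4s)/p\rfloor$. Lemma~\ref{lem:good} gives $k_n\le k$. By \eqref{eq:energy}, Lemma~\ref{lem:det} applies with $M=M_0$ and $a=0$. Hence
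\[
f_k-f^*\le\sum_{b\ge n}E_b\le2^{1-n}e^{2\Phi}E_0 .
\]
It remains to use $E_0\le f_0-f^*$ and $n\ge(k-4s)/p-1$.
\end{proof}

We now allow the small eigenvalues to vanish.

\begin{teo}\label{th:singular}
Let \eqref{eq:class} hold with $M_0\succeq0$. For all thresholds $0<\mu\le L$ and all $k\ge4s+p$, Algorithm~\ref{alg:span} satisfies
\[
f(x^k)-f^*\le\min\left\{\frac{4LR^2}{(k-4s)^2},\ \ \mu D^2\,2^{-\frac{k-4s}{(4r+2)p}}\right\}.
\]
\end{teo}

\begin{proof}
Write $\delta_i=f_i-f^*$ and assume $\delta_k>0$. The first bound is the classical rate \cite{orth}, and we use a summation close to the one in \cite{richtarik}. Let $j\le k$, and let $q$ of the steps $i<j$ be good. Bessel's inequality for $x^0-x^*$ and \eqref{eq:basic} give $\sum\delta_i^2/\Delta_i\le4LR^2$, where the sum is over these good steps. Also
$\sum_{i<j}\Delta_i/\delta_i^2\le\sum_{i<j}(1/\delta_{i+1}-1/\delta_i)\le1/\delta_j$.
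By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sublinear}
q^2\delta_j\le4LR^2 .
\end{equation}
With $j=k$ and Lemma~\ref{lem:good}, this is the first bound.

Put $n=\lfloor(k-4s)/p\rfloor-1\ge0$ and $X=\mu D^2/\delta_k$. The second bound follows from
\begin{equation}\label{eq:goal}
2^{n+2}\le X^{4r+2}.
\end{equation}
Stages $0,\dots,n$ are complete and $k_{n+1}\le k$. By \eqref{eq:sublinear} with $j=k_1$ we have $\delta_{k_1}\le\mu D^2/25$. So $X\ge25$, which proves \eqref{eq:goal} for $n=0$.

Let $n\ge1$. Then $E_1\le\mu D^2/25$. Lemma~\ref{lem:far} with $y=x^*$ gives
\[
E_b\ge\frac{25\,\delta_k^2}{\mu D^2}=\frac{25\mu D^2}{X^2}\qquad(b\le n).
\]
Put $\lambda=100\mu/X^2<\mu$ and $M=M_0+\lambda I$. For $b<n$ we have $\lambda\|w_b\|_2^2\le\lambda D^2\le2(E_b+E_{b+1})$. With \eqref{eq:energy}, this is the hypothesis of Lemma~\ref{lem:det}. Moreover $e^{\Phi(M)}\le(\mu/\lambda)^r\le X^{2r}$. The lemma with $a=1$ gives
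\[
\frac{25\mu D^2}{X^2}\le E_n\le2^{1-n}X^{4r}\,\frac{\mu D^2}{25},
\]
and \eqref{eq:goal} follows.
\end{proof}

The method does not use the thresholds, so both bounds may be minimized over them. For example, suppose that $M_1\preceq LI$ and that the $j$-th smallest eigenvalue of $M_0$ is at least $L\min\{1,(j/N)^\alpha\}$, where $N$ is a positive integer and $\alpha>0$. The choice $\mu=L$ gives $\Phi\le\alpha N$ and $O(\alpha N+\ln\frac1\eps)$ iterations. The usual accelerated bound is $O(N^{\alpha/2}\ln\frac1\eps)$.

\section*{Alternating minimization}

Let $x=(u,v)$, and suppose that exact minimization over $u$ is available. We apply Algorithm~\ref{alg:span} to $\varphi(v)=\min_uf(u,v)$. An iteration then minimizes $f$ jointly over the block $u$ and the span of the past gradients in $v$. It is known that exact minimization removes the smoothness constant of one block \cite{beck,do}. The next lemma describes its effect on the whole spectrum. For $M\succeq0$ define the Schur complement $S(M)$ by $\la S(M)h,h\ra=\min_a\la M(a,h),(a,h)\ra$.

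\begin{lem}\label{lem:am}
The function $\varphi$ satisfies \eqref{eq:class} with the matrices $S(M_0)$ and $S(M_1)$. For any thresholds, its parameters $s,r,\Phi,D$ do not exceed those of $f$. Moreover, its parameter $s$ is at most the number of eigenvalues above $L$ of the diagonal block $(M_1)_{vv}$.
\end{lem}

\begin{proof}
Let $x=(u,v)$ attain $\varphi(v)$. Then $\nabla_uf(x)=0$, so
\[
\varphi(v+h)-\varphi(v)-\la\nabla_vf(x),h\ra=\min_aV\big(x+(a,h),x\big).
\]
This proves differentiability and \eqref{eq:class}. The initial level set of $\varphi$ lies in the projection of that of $f$. The claims about $s$ follow from $S(M_1)\preceq(M_1)_{vv}$ and interlacing.

Finally, a minimizer $a(h)$ in the definition of $S(M_0)$ can be chosen linear in $h$. The map $h\mapsto(a(h),h)$ preserves the value of the quadratic form and does not decrease the norm. By the Courant--Fischer theorem, the $j$-th smallest eigenvalue of $S(M_0)$ is at least that of $M_0$.
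\end{proof}

Thus Theorems~\ref{th:main} and~\ref{th:singular} hold for the alternating method with parameters that are never worse. With $n$ blocks, one may add the steps to any block minimizers in line 4 of Algorithm~\ref{alg:span}. The theorems already cover this, without the factor $\sqrt n$ that appears in \cite{tupitsa,guminov}.

\section*{Comparison with lower bounds}

A \emph{span method} produces points $x^k\in x^0+\spn\{\nabla f(x^i):i<k\}$ by any rule, with any knowledge of $f$. The default version of Algorithm~\ref{alg:span} is one. A \emph{deterministic first-order method} chooses its queries and its output as arbitrary functions of the values and gradients received so far.

\begin{teo}\label{th:lower}
Let $r,s\ge0$ and $L\ge400\mu$. Fix a span method or a deterministic first-order method in a sufficiently large dimension.

(a) Let $0<\mu_1\le\dots\le\mu_r<\mu$ and $0<\eps\le2^{-8(r+1)}$. There is a quadratic with $f^*=0$ on which the method needs at least
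\[
\max\Big\{s,\ \tfrac1{320}\sqrt\kappa\,\big(\ln\tfrac1\eps+\Phi\big)\Big\}
\]
gradients to reach relative accuracy $\eps$. At most $s$ of its eigenvalues exceed $L$. Its $j$-th smallest eigenvalue is at least $\mu_j$ for $j\le r$, and at least $\mu$ for $j>r$.

(b) Let $\mu D^2/\eps\ge2^{16(r+1)}$. There is a quadratic with $f^*=0$, with at most $r$ eigenvalues below $\mu$, at most $s$ above $L$, and an initial level set of diameter at most $D$, on which absolute accuracy $\eps$ needs $\Omega\big(s+(r+1)\sqrt\kappa\ln(\mu D^2/\eps)\big)$ gradients.
\end{teo}

\begin{proof}
(a) Take $x^0=0$. Put $\gamma=10/\sqrt\kappa\le\frac12$, $q=1-\gamma$ and $\beta=\ln(1/q)$, so that $\beta\le\min\{2\gamma,\ln2\}$. Let
\[
d=\Big\lfloor\frac{\ln(1/\eps)}{4\beta(r+1)}\Big\rfloor,\qquad
n_j=\Big\lfloor\frac{\ln(\mu/\mu_j)}{2\beta}\Big\rfloor\quad(1\le j\le r),\qquad n_0=n_{r+1}=0 .
\]
The bound on $\eps$ gives $d\ge2$ and $q^d\le\frac12$.

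\emph{The function.} Define weights $w_0=1,w_1,\dots,w_N$ as follows. For $j=0,\dots,r$ in turn, make $n_j$ steps up ($w_i=w_{i-1}/q$), call the current index $P_j$, and then make $n_j+d$ steps down ($w_i=qw_{i-1}$). Ascent $j$ starts at the weight $b_j=q^{jd}$, and $w_N=b_{r+1}=q^{(r+1)d}$. Since $d\ge2$,
\[
N=2\sum_{j=1}^rn_j+(r+1)d\ge\sum_{j=1}^r(n_j+1)+\frac{(r+1)d}2
\ge\frac{\Phi+\ln(1/\eps)}{16\beta}\ge\frac{\sqrt\kappa}{320}\Big(\Phi+\ln\frac1\eps\Big).
\]
Put $\xi_i=qx_i-x_{i-1}$ for a step up and $\xi_i=x_i-qx_{i-1}$ for a step down, and let
\[
f(x)=\frac L8\Big[\gamma(x_0-1)^2+\sum_{i=1}^N\xi_i^2\Big].
\]
Then $f(w)=0$. The Hessian form is $\frac L4Q(x)$, where $Q=\sum_{i=0}^N\xi_i^2$ and $\xi_0=\sqrt\gamma\,x_0$. Since $Q\le4\|x\|_2^2$, no eigenvalue exceeds $L$.

Put $z_i=x_i/w_i$ and $z_{-1}=0$. Then $\xi_i=\omega_i(z_i-z_{i-1})$, where $\omega_0=\sqrt\gamma$ and $\omega_i=\min\{w_{i-1},w_i\}$ for $i\ge1$. Let $I_j=\{i:P_{j-1}<i\le P_j\}$, with $P_{-1}=-1$ and $P_{r+1}=N$. Summing geometric series gives
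\begin{equation}\label{eq:resist}
\sum_{i\in I_j}\omega_i^{-2}\le\frac{2}{\gamma b_j^2}\qquad(0\le j\le r+1).
\end{equation}

\emph{The small eigenvalues.} If $a$ is the lower and $a'$ the upper end of step $i$, then $x_a=qx_{a'}\pm\xi_i$. By convexity, $x_a^2\le qx_{a'}^2+\xi_i^2/\gamma$. Summing along a slope adjacent to $P_j$ gives $\gamma\sum x_a^2\le qx_{P_j}^2+\sum\xi_i^2/\gamma$. Summing over all slopes and adding the terms $x_{P_j}^2$, we get
\[
\|x\|_2^2\le\frac{Q}{\gamma^2}+\frac2\gamma\sum_{j=0}^rx_{P_j}^2 .
\]
Let $u_j=b_jz_{P_j}=q^{n_j}x_{P_j}$ and $u_{-1}=0$. By \eqref{eq:resist} and the Cauchy--Schwarz inequality,
\[
|u_j|\le\tfrac12|u_{j-1}|+\Big(\frac2\gamma\sum_{i\in I_j}\xi_i^2\Big)^{1/2},
\qquad\text{so}\qquad\sum_{j=0}^ru_j^2\le\frac{8Q}\gamma .
\]
Let $1\le j\le r+1$. On the subspace $x_{P_1}=\dots=x_{P_{j-1}}=0$ these estimates give $\|x\|_2^2\le17q^{-2n_j}Q/\gamma^2$. By the Courant--Fischer theorem, the $j$-th smallest eigenvalue is at least $L\gamma^2q^{2n_j}/68\ge\mu q^{2n_j}$. This is at least $\mu_j$ for $j\le r$, and it equals $\mu$ for $j=r+1$.

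\emph{The residual.} If $x_N=0$, then $1=(1-z_0)+\sum_{i=1}^N(z_{i-1}-z_i)$. By \eqref{eq:resist},
\[
1\le\frac{8f(x)}L\sum_{i=0}^N\omega_i^{-2}\le\frac{8f(x)}L\cdot\frac{8}{3\gamma b_{r+1}^2}.
\]
Since $f(0)=L\gamma/8$ and $b_{r+1}^2\ge\sqrt\eps$, we get $f(x)/f(0)\ge\frac38\sqrt\eps>\eps$.

If $x_i=0$ for all $i\ge t$, then $\nabla f(x)$ vanishes in the coordinates $i>t$. So a span method with at most $N$ gradients has $x_N=0$. For a deterministic method we use the resisting oracle \cite{ny}. In dimension at least $2N+2$ consider
\[
\tilde f(y)=f(O^Ty)+\tfrac L2\|y-OO^Ty\|_2^2,
\]
where $O$ has orthonormal columns $o_0,\dots,o_N$. This only adds eigenvalues equal to $L$, and it also serves to embed the example for span methods. Let $y^0,\dots,y^{N-1}$ be the queries and $y^N$ the output. Choose $o_t$ orthogonal to $y^0,\dots,y^t$ and to the earlier columns. The answer at $y^t$ depends only on $o_0,\dots,o_t$, so these choices are consistent. The last coordinate of $O^Ty^N$ is zero.

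For the bound $s\ge1$, use instead $c\,[(x_0-1)^2+s\sum_{i=1}^{s-1}(x_i-x_{i-1})^2]$, with $c$ so large that all its $s$ eigenvalues exceed $L$. If $x_{s-1}=0$, its value is at least $c/2$, and the same argument applies.

(b) Put $X=\mu D^2/\eps$ and $\lambda=8\mu/\sqrt X<\mu$. Apply (a) with all $\mu_j=\lambda$ and relative accuracy $X^{-1/2}$. Replace $f$ by $\alpha^2f(x/\alpha)$, with $\alpha$ chosen so that $f(0)=\lambda D^2/8$. The initial level set then has diameter at most $D$, and $X^{-1/2}f(0)=\eps$. Finally, $\Phi+\ln\sqrt X\ge\frac14(r+1)\ln X$.
\end{proof}

The example also limits the conjecture of \cite{tupitsa}. Split the coordinates of the first quadratic into even and odd ones. Both diagonal blocks of the Hessian are diagonal matrices with entries in $[L/8,L/2]$, so their condition numbers are at most $4$. Yet an exact minimization over either block, like a gradient, reaches at most one new coordinate. Well-conditioned blocks alone therefore do not give a faster rate.

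\section*{An adaptive envelope for the accelerated gradient method}

We now drop exact minimization and count only calls to the first-order oracle. Other computations are not counted. Let $f$ be convex with $L$-Lipschitz gradient and bounded level sets. We assume that $f^*$ is \emph{known}, and normalize it to $0$. We replace \eqref{eq:class} by the following condition, where $0<\mu\le L$:
\begin{equation}\label{eq:thin}
\begin{gathered}
\text{for each $\Delta>0$, the set $K_\Delta=\{f\le\Delta\}$ lies within distance $\sqrt{2\Delta/\mu}$}\\
\text{of an affine subspace of dimension at most $r$.}
\end{gathered}
\end{equation}
The subspace may depend on $\Delta$. The lower bound in \eqref{eq:class} at $x=x^*$ implies \eqref{eq:thin}.

We use two known facts.
\begin{itemize}
\item Let $Q$ be a compact convex set of diameter $a$, and let $\eta>0$. In $O(1+a\sqrt{L/\eta})$ calls the accelerated method finds $y\in Q$ and an affine function $h$ such that $h\le f$ on $\R^m$ and $f(y)\le\min_Qh+\eta$ \cite[Theorem~2]{nesterov}.
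\item A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume \cite{grunbaum}.
\end{itemize}

The envelope keeps a level $\Delta$, a point $x\in K_\Delta$, and a list $z_1,\dots,z_n\in K_{2\Delta}$ with $n\le\ell=4(r+1)$. It also keeps a convex model $\psi\le f$, the maximum of $0$ and all affine functions found so far. The list defines a norm:
\[
\rho=8\sqrt{\Delta/\mu},\quad v_i=\frac{z_i-x}\rho,\quad A=\sum_iv_iv_i^T,\quad G=I+A,\quad
\|y\|_G=\frac{\la G^{-1}y,y\ra^{1/2}}\rho .
\]
Let $B(c,\tau)$ be the closed ball in this norm. Note that $\|z_i-x\|_G\le1$.

\begin{lem}\label{lem:test}
Let $\tau>0$, $\|c-x\|_G+\tau\le20$ and $\lambda\ge0$. There is a procedure $\mathrm{Test}(c,\tau,\lambda)$ that makes $O(\sqrt\kappa\,\ell\ln\ell)$ calls and either returns $y\in B(c,\tau+1)$ with $f(y)\le\lambda+\Delta/4$, or raises the model so that $\psi>\lambda$ on $B(c,\tau)$.
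\end{lem}

\begin{proof}
As in \cite{gladin}, we nest the accelerated method inside a cutting-plane method. Let $Y$ be the span of the eigenvectors of $A$ with eigenvalues at least $1$, and let $P$ be the orthogonal projector onto $Y$. Then $\dim Y\le\ell$. Put
\[
C=\{y\in B(c,\tau+1):\psi(y)\le\lambda+\Delta/8\}.
\]
While some $\bar y\in B(c,\tau)$ has $\psi(\bar y)\le\lambda$, perform the following round. Take the centroid $\zeta$ of $PC$, and run the accelerated method on $Q=\{y\in B(c,\tau+1):Py=\zeta\}$ with $\eta=\Delta/8$. Since $G\preceq2I$ on $Y^\perp$, the Euclidean diameter of $Q$ is at most $60\rho$. So the round costs $O(\sqrt\kappa)$ calls. If $f(y)\le\lambda+\Delta/4$, return $y$. Otherwise $h>\lambda+\Delta/8$ on $Q$, and we add $h$ to the model. The new convex set $PC$ does not contain $\zeta$, so its volume is at most $1-1/e$ times the old one.

If $Y=\{0\}$, there is at most one round. Otherwise consider $Z=x+\frac1\ell\sum_i[0,z_i-x]$, which lies in $K_{2\Delta}\cap B(x,1)$. As long as $\bar y$ exists, convexity of $\psi$ gives $\frac{20}{21}\bar y+\frac1{21}Z\subseteq C$. The set $Z$ contains a translate of the image of the Euclidean unit ball under $\frac\rho{2\ell}A^{1/2}$, and $A\succeq G/2$ on $Y$. Hence $PC$ contains a translate of $PB(0,1/(60\ell))$. Initially it lies in a translate of $PB(0,21)$. Comparing volumes, we see that there are $O(\ell\ln\ell)$ rounds.
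\end{proof}

\begin{algorithm}[H]
\caption{Adaptive envelope ($f^*=0$)}\label{alg:env}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $L$, $\mu$, $r$, $\eps$
\STATE Set $x=x^0$, $\Delta=f(x^0)$, $\psi=0$, and start with an empty list
\WHILE{$\Delta>\eps$}
\STATE Let $\bar x$ be the point of $\{\psi\le0\}$ nearest to $x$ in $\|\cdot\|_G$, and set $d=\|\bar x-x\|_G$
\IF{$d\le10$}
\STATE Run $\mathrm{Test}(x,20,0)$
\STATE If it returns $y$: append $x$ to the list, replace each $z_i$ by $y+(z_i-y)/8$, set $x=y$, $\Delta=\Delta/4$
\ELSE
\STATE Run $\mathrm{Test}\big(x+10(\bar x-x)/d,\ 5,\ \Delta\big)$
\STATE If it returns $y$: append $y$ to the list
\ENDIF
\STATE If the list has $\ell+1$ points, delete one with the smallest $\|z_i-x\|_G$
\ENDWHILE
\ENSURE $x$
\end{algorithmic}
\end{algorithm}

The norm is recomputed after every change. The deletion rule is borrowed from Vaidya's method \cite{vaidya}.

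\begin{teo}\label{th:oracle}
Let $f$ be convex with $L$-Lipschitz gradient and bounded level sets, let \eqref{eq:thin} hold, and let $f^*,L,\mu,r$ be known. Then Algorithm~\ref{alg:env} finds $x$ with $f(x)-f^*\le\eps$ in
\[
O\Big((r+1)^2\ln(r+2)\,\sqrt\kappa\,\ln\big(2+LD^2/\eps\big)\Big)
\]
calls to the first-order oracle.
\end{teo}

\begin{proof}
Put $\Lambda=\ln(2+LD^2/\eps)$. By Lemma~\ref{lem:test} it suffices to show that there are $O(\ell\Lambda)$ iterations. Call an iteration a \emph{descent} if a point is returned in line 6, a \emph{growth} if a point is returned in line 9, and a \emph{cut} otherwise.

The inclusions $x\in K_\Delta$ and $z_i\in K_{2\Delta}$ are preserved. For a descent this follows from $\frac78\cdot\frac\Delta4+\frac18\cdot2\Delta\le\frac\Delta2$. Since $f(x^0)\le LD^2/2$, there are $O(\Lambda)$ descents. If the loop is entered, then $\Delta>\eps/4$ throughout.

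\emph{Growths.} By \eqref{eq:thin} for $K_{2\Delta}$, all $v_i$ lie within distance $\frac12$ of a linear subspace $U$ of dimension at most $r$. Use $G^{-1}A\preceq I$ on $U$ and $G^{-1}A\preceq A$ on $U^\perp$. For a list of $\ell+1$ points this gives
\[
\sum_i\|z_i-x\|_G^2=\tr(G^{-1}A)\le r+\frac{\ell+1}4\le\frac{\ell+1}2 .
\]
So a deletion multiplies $\det G$ by $1-\|z_i-x\|_G^2\ge\frac12$. In a growth we have $4\le\|y-x\|_G\le16$. Hence a growth, together with its deletion, multiplies $\det G$ by at least $17/2$.

In a descent, mark the new quantities before deletion with primes, and let $v_0'$ correspond to the old point $x$. Then $v_i=4(v_i'-v_0')$, so $G\preceq I+32A'+32\ell\,v_0'v_0'^{\,T}$. The rank of $A'$ is at most $\ell+1$, and $32v_0'v_0'^{\,T}\preceq I+32A'$. Therefore
\[
\det G\le(\ell+1)\,32^{\ell+1}\det G'.
\]
Thus a descent lowers $\ln\det G$ by $O(\ell)$. A cut does not change $G$.

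All points of the list and $x$ lie in $K_{2f(x^0)}$, whose diameter is at most $2D$ by convexity. By Hadamard's inequality,
$0\le\ln\det G\le\sum_i\ln(1+\|v_i\|_2^2)=O(\ell\Lambda)$.
Consequently there are $O(\ell\Lambda)$ growths.

\emph{Cuts.} Consider $\pi=\ln\max\{d,10\}$. Since $\psi(x^*)\le0$, we have $d\le D/\rho$ and $\pi=O(\Lambda)$. A descent starts from the least possible value of $\pi$, so it does not lower $\pi$. In a growth the new matrix is at most $257G$ and the set $\{\psi\le0\}$ can only shrink. So $\pi$ falls by at most $\ln17$.

A cut in line 5 makes $d>20$ and raises $\pi$ by at least $\ln2$. After a cut in line 8 we have $\psi>\Delta$ on the tested ball, while $\psi(x)\le\Delta$. By convexity along rays from $x$, we get $\psi>\Delta$ on $B(\bar x,d/2)$. Every point $y$ of the new set $\{\psi\le0\}$ lies in the old one. The projection inequality gives
\[
\|y-x\|_G^2\ge d^2+\|y-\bar x\|_G^2\ge\tfrac54d^2 .
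\]
So every cut raises $\pi$ by at least $\frac12\ln\frac54$, and there are $O(\ell\Lambda)$ cuts.
\end{proof}

\begin{cor}\label{cor:hessian}
Let $f\in C^2(\R^m)$ have bounded level sets, and let $r<m$. Suppose that $0\preceq\nabla^2f(x)\preceq LI$ and that $\nabla^2f(x)$ has at most $r$ eigenvalues below $\mu$, for every $x$. If $f^*,L,\mu,r$ are known, then
\[
O\big((r+1)^{7/2}\ln(r+2)\,\sqrt\kappa\,\ln(2+LD^2/\eps)\big)
\]
calls to the first-order oracle suffice for accuracy $\eps$.
\end{cor}

\begin{proof}
We verify \eqref{eq:thin} with $\mu/(4(r+1)^3)$ in place of $\mu$, by a maximal-volume argument as in \cite{gu}. Choose $v_1,\dots,v_r\in K_\Delta-K_\Delta$ spanning the largest $r$-dimensional volume. Let $v_{r+1}\in K_\Delta-K_\Delta$ be farthest from their span, at distance $w$. Then $K_\Delta$ lies within $w$ of an affine subspace of dimension $r$. By maximality, each $v_i$ is at distance at least $w$ from the span of the other $r$ vectors.

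Write $v_i=b_i-a_i$ with $a_i,b_i\in K_\Delta$. The parallelepiped $\frac1{r+1}\sum_i[a_i,b_i]$ lies in $K_\Delta$ and contains an $(r+1)$-dimensional ball of radius $\varrho=w/(2(r+1))$. At every point, this ball has a direction in which the second derivative of $f$ is at least $\mu$. Since $f$ is convex, its Laplacian on the ball is at least $\mu$. The mean value inequality and $0\le f\le\Delta$ give $\Delta\ge\mu\varrho^2/(2(r+1))$. That is, $w^2\le8(r+1)^3\Delta/\mu$.
\end{proof}

\section*{Conclusion}

The outlier bound for conjugate gradients does not need a quadratic objective. Exact span search attains it, with no parameters, for every convex function whose curvature lies between two fixed positive definite matrices. It keeps an accelerated linear rate when strong convexity holds only outside an unknown subspace and the level sets are bounded. For $\kappa\ge400$ and small $\eps$, both bounds are optimal among span methods up to an absolute constant. This establishes a form of the adaptivity suggested in \cite{tupitsa} for the method with full memory. We do not claim it for the short-memory methods of that work.

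With a first-order oracle and known $f^*$, a fixed number of flat directions changes the accelerated complexity only by a constant factor, even if these directions rotate. Two questions remain open in that model: whether the factor $(r+1)^2\ln(r+2)$ in Theorem~\ref{th:oracle} can be lowered to the factor $r+1$ of Theorem~\ref{th:lower}, and whether the same linear rate is possible without knowing $f^*$.

\end{document}
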